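\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{{\it Proof:\quad}}{\hfill $\blacksquare$\par}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}

\begin{document}
\begin{frontmatter}
\title{The Exact Price of Adapting Conservatism in Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adjustable regret minimization (ARM) has a conservatism parameter $\beta$ that can be tuned to each problem. When the problems are branches of a larger one, such tuning may give a worse guarantee than another policy at every value of the ex post optimum. The largest factor by which regret can be inflated in this uniform way is called the price of a decision rule. For an arbitrary rule, the price is shown to equal the factor by which the rule approximates the nearest ARM criterion with a fixed $\beta$. Sharp constants follow. Varying $\beta$ in $[\beta_-,\beta_+]$ with $\beta_+<1$ has worst-case price $(1-\beta_-)/(1-\beta_+)$. Tuning $\beta$ for the best guarantee at relative position $t\in(0,1)$ in the range of opportunities has price $1/\min(t,1-t)$. The Hurwicz criterion has infinite price. An exact loss rate is also derived for independent problems run side by side, and the price is found in closed form for one-way trading.
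\end{abstract}
\end{frontmatter}

\section{Introduction.}

In robust optimization (RO), the decision criterion determines how conservative a solution is. The adjustable regret minimization (ARM) criterion of \cite{lan21} measures the reward against $\beta$ times the ex post optimum, or \emph{opportunity}, and minimizes the worst shortfall. It gives maximin at $\beta=0$ and minimax regret at $\beta=1$. Lan shows that with a fixed $\beta$, multi-stage problems can be solved by backward induction. Lan also proposes the optimal performance guarantee (OPG) framework, which picks $\beta$ for each problem to maximize the guarantee at a representative opportunity.

These two features are in tension, because one problem is often a branch of another. A firm may first learn its market, its volume and its accrued revenue, and only then tune $\beta$. The tuned decisions together form a policy for the whole problem, though nobody has optimized that policy. Another policy may have a smaller worst regret at \emph{every} opportunity, in which case it is better under every $\beta$ and for every representative opportunity. This paper asks how large such a uniform loss can be, and which ways of deciding avoid it.

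Earlier work on the choice of a criterion is mostly axiomatic. \cite{milnor} characterizes maximin and minimax regret, \cite{stoye} unifies later axioms for regret, and \cite{bt} also treat the competitive ratio. A working paper version of Lan's article presents an axiomatization of ARM itself \citep{lan23}. Conditions for the dynamic consistency of regret criteria are studied by \cite{hayashi}, \cite{hl} and \cite{lp}. These works identify when a criterion is well behaved, whereas the aim here is to measure the loss when it is not. On the quantitative side, \cite{abb} use adjusted regret to compute how a mechanism designed for one criterion fares under another in the same pricing problem.

The closest results concern known distributions. \cite{rw} show that separately made choices can combine into a stochastically dominated one. \cite{mpst} prove that, among continuous and responsive preference orders, this is avoided exactly by averages of exponential-utility certainty equivalents. The idea of testing a bare list of choices, and of measuring its distance from rationalizability by a factor, goes back to \cite{afriat67,afriat72}. To the best of the author's knowledge, no exact formula for the loss in robust guarantees has been given.

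Four contributions are made.
(i) A minimax identity gives the price of any rule as its distance from ARM with a fixed $\beta$. The rule can be any list of decisions, and no preference order, continuity or convexity is assumed.
(ii) Sharp prices are derived for a range of $\beta$ values, for the OPG framework, and for the Hurwicz criterion.
(iii) For independent problems the exact loss per problem is found. It vanishes precisely for averages of ARM criteria, which is a distribution-free and quantitative counterpart of the result of \cite{mpst}.
(iv) For one-way trading with a sufficiently high opening price, the price of varying $\beta$ is solved in closed form for every horizon.

Section \ref{sec:form} defines the price, Section \ref{sec:theory} develops the general theory, and Section \ref{sec:trade} treats one-way trading. Section \ref{sec:end} concludes, and the geometric construction behind the main theorem is given in the appendix.

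\section{Formulations.}\label{sec:form}

A \emph{problem} $P$ consists of a nonempty set $\Pi$ of policies, a nonempty set $\U$ of scenarios, a bounded reward $r(\pi,\zeta)$, and a bounded ex post optimum $r^*(\zeta)\ge r(\pi,\zeta)$. This covers both single-stage and multi-stage problems. As in \cite{lan21}, $r^*(\zeta)$ may be attained by an action that is feasible only under $\zeta$. The \emph{opportunity set} $R$ is the closure of $r^*(\U)$, and its end points are $r^*_-\le r^*_+$.

The \emph{regret profile} of a policy is
\begin{equation}\label{eq:L}
L_\pi(z)=\lim_{\delta\downarrow0}\ \sup\{r^*(\zeta)-r(\pi,\zeta): |r^*(\zeta)-z|\le\delta\},\qquad z\in R,
\end{equation}
so that $z-L_\pi(z)$ is the reward guaranteed at opportunity $z$. If $\U$ is compact and $r^*$ and $r(\pi,\cdot)$ are continuous, $L_\pi(z)$ is just the largest regret over the scenarios with $r^*(\zeta)=z$. In general it is a bounded, nonnegative, upper semicontinuous function on a nonempty compact set. Any such function will be called a \emph{profile}.

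For real $\beta$, the worst adjusted regret and its optimal value are
\[
\bar D(\pi;\beta)=\sup_{\zeta\in\U}\,[\beta r^*(\zeta)-r(\pi,\zeta)]=\max_{z\in R}\,[L_\pi(z)+(\beta-1)z],
\qquad D(\beta)=\inf_{\pi}\bar D(\pi;\beta).
\]
The ARM guarantee $\beta z-D(\beta)$ falls short of the opportunity $z$ by the \emph{gap}
\begin{equation}\label{eq:G}
G(z,\beta)=D(\beta)+(1-\beta)z=\inf_{\pi}\max_{y\in R}\,[L_\pi(y)+(\beta-1)(y-z)],
\end{equation}
which is affine in $z$ and nonnegative on $[r^*_-,r^*_+]$. At $\beta=\pm\infty$ only the extreme opportunity counts, so let $G(r^*_\pm,\pm\infty)=\inf_\pi L_\pi(r^*_\pm)$ and $G(z,\pm\infty)=+\infty$ for $z\ne r^*_\pm$. A policy is \emph{optimal at} $\beta\in[-\infty,\infty]$ if $L_\pi\le G(\cdot,\beta)$ on $R$. For real $\beta$ this says that $\bar D(\pi;\beta)=D(\beta)$.

A \emph{decision} is a problem together with one of its policies, and a \emph{rule} is any nonempty family $\A=\{(P_i,\pi_i)\}_{i\in I}$ of decisions. It may be a finite record of past choices, or all the recommendations of a criterion. Objects belonging to $P_i$ carry the subscript $i$.

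A \emph{compound} of $\A$ is a problem with one extra stage at the beginning, in which nature reveals a branch $\omega$ from a nonempty set $\Omega$. The branch specifies an index $i_\omega$, a stake $k_\omega>0$ and an accrued reward $b_\omega$. Problem $P_{i_\omega}$ is then played, with total reward $k_\omega r+b_\omega$ and ex post optimum $k_\omega r^*+b_\omega$. Only finitely many different indices may occur, and $k_\omega$, $1/k_\omega$ and $|b_\omega|$ must be bounded. A policy $\sigma$ of the compound selects a policy $\sigma_\omega$ in each branch. Following the rule gives the policy $\pi^\A$ that selects $\pi_{i_\omega}$.

The rule is thus taken to decide in the same way whatever the stake and the accrued reward. This is automatic for ARM, for the Hurwicz criterion, and for OPG when the representative opportunity is converted along with the rewards. For the competitive ratio it means that the ratio is computed without $b_\omega$.

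For $\lambda\ge1$, the rule is \emph{$\lambda$-dominated} if some compound has a policy $\sigma$ with
\begin{equation}\label{eq:dom}
L_{\pi^\A}(z)>\lambda L_\sigma(z)\quad\text{at every opportunity $z$ of the compound.}
\end{equation}
The \emph{price} $\Lambda(\A)\in[1,\infty]$ is the supremum of such $\lambda$, or $1$ if there is none. Already for $\lambda=1$, condition \eqref{eq:dom} makes $\sigma$ strictly better under every ARM criterion, and also under the competitive ratio when $r^*_->0$.

For an example, take two problems, each with a low scenario of opportunity $10$ and a high scenario of opportunity $20$. In the first, maximin chooses the rewards $(10,12)$ over $(9,20)$. In the second, minimax regret chooses $(6,20)$ over $(10,15)$. With these as the two branches, the rule guarantees $6$ at opportunity $10$ and $12$ at opportunity $20$. Reversing both choices guarantees $9$ and $15$.

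\section{Theoretical Analysis.}\label{sec:theory}

The price is first determined for an arbitrary rule. It is then evaluated for several ways of controlling conservatism, and a parallel result is given for independent problems.

For a profile $d$ on $R$ and a real slope $\kappa$, let
\[
\ell_d(\kappa)=\max_{z\in R}\,[d(z)+\kappa z]-\max_{z\in R}\kappa z,
\]
and let $\ell_d(+\infty)=d(\max R)$ and $\ell_d(-\infty)=d(\min R)$. As $d$ is bounded and upper semicontinuous, $\ell_d$ is continuous on $[-\infty,\infty]$.

The following lemma is the main tool. Suppose that for each slope, some chosen profile $d_j$ is worse than a rejected profile $e_j$. Then scaled copies can be placed along one curve so that all rejected profiles stay under it, while the chosen ones rise above it at every point.

\begin{lem}\label{lem:cover}
Let $d_j,e_j$ be profiles on $R_j$ for $j=1,\dots,J$, and suppose that $\max_j[\ell_{d_j}(\kappa)-\ell_{e_j}(\kappa)]>0$ for all $\kappa\in[-\infty,\infty]$. Then there are $A,\eta>0$ and a positive continuous function $H$ on $[-A,A]$ with the following property. For each $z\in[-A,A]$ there are an index $j$, a point $a\in R_j$ and a closed interval $I_z\subseteq[\eta,1/\eta]$ of length at least $\eta$ such that, for all $k\in I_z$ and $y\in R_j$,
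\begin{gather*}
z+k(y-a)\in[-A,A],\\
k\,e_j(y)\le H(z+k(y-a)),\qquad k\,d_j(a)\ge(1+\eta)H(z).
\end{gather*}
\end{lem}

The proof of Lemma \ref{lem:cover} is in \ref{app:cover}.

\begin{thm}\label{thm:main}
For every rule $\A$ and every real $\lambda\ge1$, exactly one of the following holds.
\begin{itemize}
\item[(a)] There is a $\beta\in[-\infty,\infty]$ such that $L_{\pi_i}(z)\le\lambda G_i(z,\beta)$ for all $i\in I$ and $z\in R_i$.
\item[(b)] The rule is $\lambda$-dominated.
\end{itemize}
Consequently, with $0/0$ read as $0$,
\begin{equation}\label{eq:price}
\Lambda(\A)=\min_{\beta\in[-\infty,\infty]}\ \sup_{i\in I}\ \sup_{z\in R_i}\ \max\left\{1,\frac{L_{\pi_i}(z)}{G_i(z,\beta)}\right\}.
\end{equation}
If every $R_i$ is a finite set of rationals, then finitely many branches suffice in (b).
\end{thm}

\begin{proof}
Put $\kappa=\lambda(\beta-1)$. By \eqref{eq:G} and the definitions at $\pm\infty$, a given $\beta$ satisfies (a) if and only if
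\begin{equation}\label{eq:ell}
\ell_{L_{\pi_i}}(\kappa)\le\ell_{\lambda L_\pi}(\kappa)\qquad\text{for all } i\in I,\ \pi\in\Pi_i .
\end{equation}

First suppose that (a) holds with a real $\beta$, and take any compound and any policy $\sigma$. Taking suprema branch by branch and using \eqref{eq:ell},
\begin{align*}
\max_z\,[L_{\pi^\A}(z)+\kappa z]
&=\sup_\omega\Big\{k_\omega\max_y\,[L_{\pi_{i_\omega}}(y)+\kappa y]+\kappa b_\omega\Big\}\\
&\le\sup_\omega\Big\{k_\omega\max_y\,[\lambda L_{\sigma_\omega}(y)+\kappa y]+\kappa b_\omega\Big\}\\
&=\max_z\,[\lambda L_\sigma(z)+\kappa z].
\end{align*}
Hence \eqref{eq:dom} fails at a maximizer of the last line.

Next suppose that (a) holds with $\beta=+\infty$, the case $-\infty$ being symmetric. Let $\bar z$ be the highest opportunity of the compound. Choose scenarios $(\omega_n,\zeta_n)$ whose opportunities tend to $\bar z$ and whose regrets under $\pi^\A$ tend to $L_{\pi^\A}(\bar z)$. Along a subsequence, $i_{\omega_n}=i$ is constant and $k_{\omega_n}\to k>0$. With $\bar y=\max R_i$,
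\[
k_{\omega_n}r_i^*(\zeta_n)+b_{\omega_n}\ \le\ z_n:=k_{\omega_n}\bar y+b_{\omega_n}\ \le\ \bar z ,
\]
so $z_n\to\bar z$ and $r_i^*(\zeta_n)\to\bar y$. Thus $L_{\pi^\A}(\bar z)\le kL_{\pi_i}(\bar y)\le\lambda kG_i(\bar y,\infty)$. On the other hand $L_\sigma(z_n)\ge k_{\omega_n}G_i(\bar y,\infty)$, and upper semicontinuity gives $L_\sigma(\bar z)\ge kG_i(\bar y,\infty)$. Hence \eqref{eq:dom} fails at $\bar z$. So (a) excludes (b).

Now suppose that (a) fails. For each pair $(i,\pi)$, the slopes at which the inequality in \eqref{eq:ell} fails form an open set, and these sets cover the compact space $[-\infty,\infty]$. Choose a finite subcover, given by pairs $(i_j,\sigma^j)$, and apply Lemma \ref{lem:cover} to $d_j=L_{\pi_{i_j}}$ and $e_j=\lambda L_{\sigma^j}$.

Build a compound with $\Omega=[-A,A]$. For branch $z$, take $j$, $a$ and any $k\in I_z$ from the lemma, and use problem $P_{i_j}$ with stake $k$ and accrued reward $z-ka$. Let $\sigma$ select $\sigma^j$ there. The opportunity set of branch $z$ lies in $[-A,A]$ and contains $z$, so that of the compound is $[-A,A]$. In every scenario, $\lambda$ times the regret of $\sigma$ is at most the value of $H$ at the opportunity of that scenario. Since $H$ is continuous, $\lambda L_\sigma\le H$. Branch $z$ then gives
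\begin{equation}\label{eq:slack}
L_{\pi^\A}(z)\ge k\,d_j(a)\ge(1+\eta)H(z)>(1+\eta/2)\,\lambda L_\sigma(z),
\end{equation}
which proves (b).

The alternative yields \eqref{eq:price} with an infimum over $\beta$. By \eqref{eq:slack}, failure of (a) at $\lambda$ implies $\lambda<\Lambda(\A)$. So (a) holds at $\lambda=\Lambda(\A)$ when the price is finite, and the infimum is attained.

Finally, let the finitely many sets $R_{i_j}$ consist of integer multiples of $1/Q$, and take an integer $N\ge Q/\eta$. Keep only the branches $z\in[-A,A]\cap\frac1N\mathbb Z$, and choose each $k\in I_z$ to be a multiple of $Q/N$. All opportunities then lie in this same finite grid, on which \eqref{eq:slack} holds.
\end{proof}

Formula \eqref{eq:price} replaces a search over all compounds by a minimization over one number. In the example of Section \ref{sec:form}, the two nonzero ratios are $8/G_1(20,\beta)$ and $4/G_2(10,\beta)$. The first is nondecreasing in $\beta$, the second is nonincreasing, and both equal $2$ at $\beta=0.7$. The price is therefore $2$, although the two-branch compound given there only shows that it is at least $1.6$.

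The case $\lambda=1$ of Theorem \ref{thm:main} singles out the ARM criterion.

\begin{cor}\label{cor:one}
A rule has price $1$ if and only if all its decisions are optimal at one common $\beta\in[-\infty,\infty]$. Every other rule has a compound in which its guarantee can be strictly improved at every opportunity.
\end{cor}

Neither a worst-case objective nor a benchmark linear in $r^*$ was imposed on the rule. Moreover, the offending compound uses only problems that the rule has already decided, so the corollary applies within any single class of applications.

\subsection{Conservatism Control.}

Write $\kappa=\beta-1$ in this subsection. The lower bounds in the next two theorems come from linear problems with one variable and two scenarios. For $u,v>0$, the \emph{test problem} $P(u,v)$ has actions $q\in[0,1]$, with reward $-qu$ in one scenario and $1-(1-q)v$ in the other. Its opportunities are $0$ and $1$, and the regrets are $L_q(0)=qu$ and $L_q(1)=(1-q)v$.

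The unique minimizer of $\max\{qu,(1-q)v+\kappa\}$ is $(v+\kappa)/(u+v)$ truncated to $[0,1]$. Hence
\begin{equation}\label{eq:test}
G(z,\beta)=\max\Big\{0,\ \frac{u(v+\kappa)}{u+v},\ \kappa\Big\}-\kappa z .
\end{equation}
In particular, and also for infinite $\beta$,
\begin{equation}\label{eq:zero}
G(0,\beta)\le\max\{0,v+\kappa\},\qquad G(1,\beta)=0\ \text{ if }\kappa\ge u.
\end{equation}

\begin{thm}\label{thm:range}
Let $\beta_-<\beta_+$ be real. Among the rules in which each decision is optimal at some $\beta_i\in[\beta_-,\beta_+]$, the largest price is
\[
\begin{cases}
(1-\beta_-)/(1-\beta_+) & \text{if }\beta_+<1,\\
(\beta_+-1)/(\beta_--1) & \text{if }\beta_->1,\\
\infty & \text{if }\beta_-\le1\le\beta_+ .
\end{cases}
\]
It is attained on the test problems, using only the values $\beta_-$ and $\beta_+$.
\end{thm}

\begin{proof}
Replacing each opportunity $z$ by $1-z$, while keeping all regrets, changes $\kappa$ to $-\kappa$ in \eqref{eq:G} and maps test problems to test problems. It therefore suffices to treat $\kappa_+=\beta_+-1>0$.

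For the upper bound let $\kappa_->0$, and put $s=\kappa_i/\kappa_-\ge1$. As profiles are nonnegative,
\[
L_{\pi_i}(z)\le G_i(z,\beta_i)=\inf_\pi\max_y\,[L_\pi(y)+s\kappa_-(y-z)]\le s\,G_i(z,\beta_-).
\]
So (a) holds with $\beta=\beta_-$ and $\lambda=\kappa_+/\kappa_-$.

For the lower bound, let the rule contain the optimal actions at $\beta_-$ and $\beta_+$ of all test problems, and suppose that (a) holds for $\lambda$ and $\beta$. In $P(\kappa_+,v)$ the optimal action at $\beta_+$ is $q=1$, so $\kappa_+\le\lambda\max\{0,v+\kappa\}$ by \eqref{eq:zero}. Letting $v\downarrow0$ gives $\kappa\ge\kappa_+/\lambda$.

If $\kappa>\max\{\kappa_-,0\}$, choose $u$ strictly between these two numbers. In $P(u,1)$ the optimal action at $\beta_-$ has $q<1$, so $L_q(1)>0=G(1,\beta)$, contradicting (a). Hence $\kappa_+/\lambda\le\max\{\kappa_-,0\}$. This is impossible if $\kappa_-\le0$, and it gives $\lambda\ge\kappa_+/\kappa_-$ otherwise.
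\end{proof}

Conservatism is thus best measured by $\log|1-\beta|$. Mixing $\beta=0$ with $\beta=0.5$ has worst-case price $2$, and so does mixing $0.98$ with $0.99$. With positive opportunities, a policy attaining the competitive ratio $\gamma^*$ is optimal at $\beta=\gamma^*$ \citep{lan21}, so the theorem also bounds the price of optimizing the ratio afresh in each branch.

The OPG framework can select values on both sides of $1$, so Theorem \ref{thm:range} gives no finite bound for it. Its price is nevertheless finite. An \emph{OPG decision at position} $t\in(0,1)$ takes the representative opportunity $\ddot r=(1-t)r^*_-+tr^*_+$, a real $\beta$ that maximizes $\beta\ddot r-D(\beta)$, and a policy that is optimal at this $\beta$.

\begin{thm}\label{thm:opg}
Let $0<\tau\le1/2$. A rule made of OPG decisions at positions in $[\tau,1-\tau]$ has price at most $1/\tau$. For each fixed $t\in(0,1)$, the OPG decisions at position $t$ on the test problems have price exactly $1/\min(t,1-t)$.
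\end{thm}

\begin{proof}
The parameter $\beta_i$ of an OPG decision minimizes $G_i(\ddot r,\cdot)$. The function $g=G_i(\cdot,\beta_i)$ is affine and nonnegative on $[r^*_-,r^*_+]$. So for every $z\in R_i$,
\[
\tau L_{\pi_i}(z)\le\tau\max\{g(r^*_-),g(r^*_+)\}\le g(\ddot r)\le G_i(\ddot r,1)=G_i(z,1).
\]
Hence (a) holds with $\beta=1$ and $\lambda=1/\tau$.

By \eqref{eq:test}, $G(t,\cdot)$ has the slopes $-t$, $u/(u+v)-t$ and $1-t$, with breaks at $\kappa=-v$ and $\kappa=u$. Therefore OPG chooses $q=0$ if $u/(u+v)>t$, and $q=1$ if $u/(u+v)<t$. Suppose that (a) holds for $\lambda$ and $\beta$.

If $\kappa>0$, take $u<\kappa$ and $v$ so small that $q=0$. Then $L_q(1)=v>0=G(1,\beta)$, a contradiction. If $\kappa<0$, take $v<-\kappa$ and $u$ so small that $q=1$. Then $L_q(0)=u>0=G(0,\beta)$, again a contradiction.

Thus $\beta=1$, where $G=uv/(u+v)$. The decisions with $q=0$ require $\lambda\ge(u+v)/u$, whose supremum is $1/t$. Those with $q=1$ require $\lambda\ge(u+v)/v$, whose supremum is $1/(1-t)$.
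\end{proof}

Even a representative at the midpoint has price $2$, and the price grows without bound as the representative approaches an end of the range. \cite{lan21} observed poor average rewards when the representative is close to $r^*_+$, and moved it inward as a remedy. Theorem \ref{thm:opg} gives a separate, distribution-free reason for keeping such a margin.

The classical way to control conservatism admits no such bound.

\begin{cor}
For every $\alpha\in(0,1)$, the Hurwicz criterion, which puts weight $\alpha$ on the worst reward and $1-\alpha$ on the best, has infinite price.
\end{cor}

\begin{proof}
Fix $\lambda\ge1$ and let $0<\varepsilon<1/\lambda$. Given the reward vectors $(0,0,1)$ and $(-\varepsilon,1,1)$, the criterion chooses the first, which has $L(1)=1$. The second shows that $G(1,\beta)\le\varepsilon$ for $\beta\ge1$, so (a) fails for these $\beta$.

Given $(-s,1)$ and $(0,1-\varepsilon)$ with $0<\alpha s<(1-\alpha)\varepsilon$, it again chooses the first, which has $L(0)=s>0$. The second shows that $G(0,\beta)=0$ for $\beta\le1-\varepsilon$. As $\varepsilon$ can be arbitrarily small, (a) also fails for every $\beta<1$.
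\end{proof}

\subsection{Independent Problems.}

Problems can also be combined by running all of them. Assume here that all regrets in all problems of $\A$ are at most $C$. Fix $w\ge0$ such that
\begin{equation}\label{eq:w}
R_i+[0,w]=\conv R_i+[0,w]\qquad\text{for all } i.
\end{equation}
One can take $w=0$ when the opportunity sets are intervals, as happens with connected uncertainty sets and continuous $r^*$.

A \emph{portfolio} of size $n$ consists of decisions $i_1,\dots,i_n$, with repetitions allowed. Nature picks a scenario for each and a side income in $[0,w]$, whose only role is to fill holes in the opportunity sets. The total reward is the sum of the $n$ rewards and the side income, and likewise for the ex post optimum. A policy is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$, and $\pi^\A=(\pi_{i_1},\dots,\pi_{i_n})$. Let
\[
V_n=\sup\ \inf_z\,[L_{\pi^\A}(z)-L_\sigma(z)],
\]
where the supremum is over all portfolios of size $n$ and all their policies $\sigma$. This is the most guaranteed reward that the rule can waste at all opportunities simultaneously.

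For $\pi\in\Pi_i$, let $\Delta_{i,\pi}(\beta)=\ell_{L_{\pi_i}}(\beta-1)-\ell_{L_\pi}(\beta-1)$. This function is continuous on $[-\infty,\infty]$, is at most $C$ in absolute value, and equals $\bar D(\pi_i;\beta)-\bar D(\pi;\beta)$ for real $\beta$.

\begin{thm}\label{thm:port}
Let $\mu$ range over the Borel probability measures on $[-\infty,\infty]$, and put
\[
\Gamma(\A)=\min_\mu\ \sup_{i\in I,\ \pi\in\Pi_i}\int\Delta_{i,\pi}\,d\mu .
\]
Then $V_n\le n\Gamma(\A)$ for all $n$, and $V_n/n\to\Gamma(\A)$. In particular, $V_n=0$ for all $n$ if every $\pi_i$ minimizes $\int\ell_{L_\pi}(\beta-1)\,d\mu(\beta)$ for one common $\mu$, and $V_n$ grows linearly otherwise.
\end{thm}

\begin{proof}
Fix a portfolio and a policy $\sigma$. Worst adjusted regrets add over the components, so
\[
\bar D(\pi^\A;\beta)-\bar D(\sigma;\beta)=F(\beta):=\sum_l\Delta_{i_l,\sigma_l}(\beta).
\]
The first step is to show that
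\begin{equation}\label{eq:sf}
\min F-2C\ \le\ \inf_z\,[L_{\pi^\A}(z)-L_\sigma(z)]\ \le\ \min F .
\end{equation}
The upper bound holds because $L_{\pi^\A}\ge L_\sigma+s$ implies $F\ge s$.

For the lower bound, let $S_l$ be the closure of the set of pairs (opportunity, regret) produced by $\pi_{i_l}$, and let $S=\sum_lS_l+[0,w]\times\{0\}$. The upper boundary of $S$ is $L_{\pi^\A}$. The upper boundary $\hat L$ of the compact set $\conv S$ is the infimum of its affine majorants. So at every opportunity $z$,
\[
\hat L(z)=\inf_{\beta\in\mathbb R}\,[\bar D(\pi^\A;\beta)+(1-\beta)z]\ge\min F+L_\sigma(z).
\]
The Shapley--Folkman lemma in the plane \citep{starr} gives $(z,\hat L(z))=\sum_ls_l+(\xi,0)$, where $\xi\in[0,w]$, each $s_l\in\conv S_l$, and $s_l\in S_l$ for all but at most two indices. By \eqref{eq:w}, each exceptional $s_l$ can in turn be replaced by a point of $S_l$, with $\xi$ adjusted inside $[0,w]$ to keep the first coordinate equal to $z$. Each replacement lowers the second coordinate by at most $C$. Hence $L_{\pi^\A}(z)\ge\hat L(z)-2C$, proving \eqref{eq:sf}.

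Let $\mathcal F$ be the convex hull of the functions $\Delta_{i,\pi}$. The map $(f,\mu)\mapsto\int f\,d\mu$ is affine and continuous in each argument, and the probability measures form a weakly compact convex set. The minimax theorem of \cite{sion} therefore gives $\sup_{f\in\mathcal F}\min f=\Gamma(\A)$, with the minimum over $\mu$ attained. Since $F/n\in\mathcal F$, \eqref{eq:sf} gives $V_n\le n\Gamma(\A)$.

Conversely, let $f=\sum_{j=1}^Jt_j\Delta_j\in\mathcal F$. Use $\lfloor nt_j\rfloor$ copies of the $j$th decision with its alternative policy, and complete the portfolio with decisions on which $\sigma$ follows the rule. Then $F\ge nf-JC$, so $V_n\ge n\min f-(J+2)C$. This proves the limit. The last assertion follows because $V_n\ge0$, and because $\Gamma(\A)=0$ exactly when a common $\mu$ exists.
\end{proof}

\begin{cor}
If each decision is optimal at some $\beta_i$ in a bounded interval $[\beta_-,\beta_+]$, and each $R_i$ has diameter at most $W$, then $\Gamma(\A)\le W(\beta_+-\beta_-)/2$. The bound is attained.
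\end{cor}

\begin{proof}
Each $\Delta_{i,\pi}$ is $W$-Lipschitz and nonpositive at $\beta_i$, so the point mass at $(\beta_-+\beta_+)/2$ gives the bound.

For equality, scale to $W=1$ and let $s=\beta_+-\beta_-$. Take two scenarios with opportunities $0$ and $1$, and actions with the regret pairs
\[
x_1=(N+\beta_+-1,\,N),\quad x_2=(N+\beta_--1,\,N),\quad x_3=(N+\beta_--1,\,N-s),
\]
where $N$ is large enough to make all entries nonnegative. The choice of $x_1$ from $\{x_1,x_2\}$ is optimal at $\beta_+$, and the choice of $x_2$ from $\{x_2,x_3\}$ is optimal at $\beta_-$. The two functions $\Delta$ sum to $\bar D(x_1;\beta)-\bar D(x_3;\beta)=s$, so $\Gamma\ge s/2$.
\end{proof}

Portfolios tolerate more rules than compounds do. With opportunities $0$ and $1$, the equal average of $\beta=-\infty$ and $\beta=+\infty$ prefers each of the regret pairs $(0,3)$ and $(3,0)$ to $(2,2)$. These two decisions have $\Gamma=0$. As branches of a compound, however, they give the profile $(3,3)$ where $(2,2)$ was available.

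\section{One-way Trading.}\label{sec:trade}

Theorem \ref{thm:range} is a worst case over all problems. Formula \eqref{eq:price} also gives exact prices within one application, as is now shown for the one-way trading problem of \cite{efkt}.

\subsection{Problem Formulation.}

One divisible unit is sold over $T=n+1\ge2$ periods. Each price lies in $[m,M]$ and is seen before that period's sale, and any stock left in the last period must be sold. A change of unit and origin does not affect \eqref{eq:price}, so let $m=0$ and $M=1$.

The trader tunes $\beta$ after seeing the opening price $p\in(0,1)$. A problem is therefore a pair $(p,n)$, and its scenarios are the $n$ later prices. The ex post optimum is the highest price, so $R=[p,1]$. Define
\[
c=n\,(1-p^{1/n}),\qquad \theta=1-\frac{pc}{1-p}.
\]
With $\rho=p^{1/n}$, the identity $1-p=(1-\rho)(1+\rho+\dots+\rho^{n-1})$ gives $pc<1-p\le c$. Hence $0<\theta\le1-p\le c$.

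\subsection{Analytic Solution.}

The values of $G$ in the next lemma also follow from the solution in \cite{lan21}. A direct proof is included because the claim about all optimal policies is needed. It combines a threat-based policy in the manner of \cite{efkt} with a martingale of the kind used by \cite{hk}.

\begin{lem}\label{lem:trade}
For $0\le\beta\le1/c$,
\[
G(p,\beta)=\beta pc,\qquad G(1,\beta)=(1-p)(1-\theta\beta),
\]
and every policy optimal at $\beta$ has $L_\pi(p)=G(p,\beta)$ and $L_\pi(1)=G(1,\beta)$. Also $G(p,-\infty)=G(1,+\infty)=0$.
\end{lem}

\begin{proof}
Let $p=u_0\le u_1\le\dots\le u_n$ be the running maxima of the prices. Sell $1-\beta c$ at the opening and $\beta(1-u_{l-1}/u_l)$ in the $l$th later period, and sell any remainder at the end. This is feasible, since the inequality of arithmetic and geometric means gives
\[
\sum_{l=1}^n(1-u_{l-1}/u_l)\le n\big(1-(p/u_n)^{1/n}\big)\le c.
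\]
The revenue is at least $p(1-\beta c)+\beta(r^*-p)$, so $D(\beta)\le\beta p(1+c)-p$.

Conversely, in each period let the price be divided by $\rho$ with probability $\rho$, and otherwise drop to $0$ for good. The prices form a martingale, so every policy has expected revenue $p$. The expected highest price is
\[
\sum_{l=0}^{n-1}\rho^l(1-\rho)\,p\rho^{-l}+\rho^n=p(1+c).
\]
Thus every policy has expected adjusted regret $\beta p(1+c)-p$. This number is therefore $D(\beta)$, and the values of $G$ follow from \eqref{eq:G}. An optimal policy must have adjusted regret exactly $D(\beta)$ on all $n+1$ paths, which include those with opportunities $p$ and $1$.

Finally, selling everything at the opening gives $L(p)=0$. Selling everything at the first price of at least $1-\varepsilon$, or else at the end, gives $L(1)\le\varepsilon$.
\end{proof}

\begin{thm}\label{thm:trade}
Let each decision of $\A$ be a trading problem $(p_i,n_i)$ with a policy optimal at some $\beta_i>0$. Put $\beta_+=\sup_i\beta_i$, and suppose that $\beta_+c_i<1$ for all $i$. Then
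\[
\Lambda(\A)=1+\sup_i\ \theta_i\,(\beta_+-\beta_i),
\]
and the minimum in \eqref{eq:price} is attained at $\beta=\beta_+/\Lambda(\A)$.
\end{thm}

\begin{proof}
Suppose that (a) of Theorem \ref{thm:main} holds for $\lambda$ and $\beta$. By Lemma \ref{lem:trade} and $\theta_i\beta_i\le c_i\beta_i<1$, both $L_{\pi_i}(p_i)$ and $L_{\pi_i}(1)$ are positive, so $\beta$ is real. By \eqref{eq:G}, $G_i(p_i,\cdot)$ is nondecreasing and $G_i(1,\cdot)$ is nonincreasing.

If $\beta<\beta_i/\lambda$, then $\lambda G_i(p_i,\beta)\le\lambda\max\{\beta,0\}p_ic_i<L_{\pi_i}(p_i)$, contradicting (a). Hence $\beta\ge\beta_+/\lambda$, and condition (a) at $z=1$ gives
\[
(1-p_i)(1-\theta_i\beta_i)\le\lambda G_i(1,\beta_+/\lambda)=(1-p_i)(\lambda-\theta_i\beta_+).
\]
That is, $\lambda\ge1+\theta_i(\beta_+-\beta_i)$ for all $i$.

Conversely, for any such $\lambda$ put $\beta=\beta_+/\lambda$. By Lemma \ref{lem:trade}, the affine function $\lambda G_i(\cdot,\beta)-G_i(\cdot,\beta_i)$ is nonnegative at $p_i$ and at $1$, and hence on $R_i$. Since $L_{\pi_i}\le G_i(\cdot,\beta_i)$, (a) holds.
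\end{proof}

The hypothesis $\beta_+c_i<1$ says that each opening price is high enough for the policy in Lemma \ref{lem:trade} to sell something at once, even at $\beta_+$.

For an illustration, take the instance of \cite{lan21} with $T=100$ and $[m,M]=[60,120]$, and let the opening price be $105$. Then $p=0.75$, $c\approx0.2873$ and $\theta\approx0.1382$. A trader who uses minimax regret in some branches and Lan's tuned value $\beta=3.14$ in others has price $1+2.14\,\theta\approx1.296$. On some compound of this single market, the trader's worst regret exceeds that of another policy by more than $29\%$ at every opportunity.

\section{Conclusion.}\label{sec:end}

The uniform loss of a decision rule on compound problems equals its distance from ARM with a fixed $\beta$. A decision maker who ignores stakes and accrued rewards, and who wants no such loss, must act as if $\beta$ had been chosen once for all branches. Tuning by OPG has a bounded price if the representative opportunity keeps a margin from the ends of its range. For independent problems, averages of ARM criteria play the role of a fixed $\beta$.

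The price concerns guarantees only, and reliable forecasts for individual branches may improve the average reward enough to justify paying it. It is also a worst case over compounds, and those built here can have stakes of very different sizes. The price under a prescribed bound on the ratio of stakes remains to be determined.

\appendix
\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

The idea is borrowed from growth models, where a large smooth set expands if every half-plane does, because it looks locally like a half-plane \citep{gg}. Enlarging the curve does not help here, since a copy placed at height $H$ has size proportional to $H$. What must be small is the scale-invariant quantity $H|H''|$, which leads to the equation $HH''=-\varepsilon$.

\begin{proof}
By continuity and compactness, there is a $\gamma>0$ such that $\max_j[\ell_{d_j}-\ell_{e_j}]\ge3\gamma$ on $[-\infty,\infty]$. Let $C\ge3\gamma$ bound all the profiles, and let $W>0$ bound the diameters of the $R_j$. Let $j_\pm$ attain the maximum at $\pm\infty$, and choose $K>0$ so large that $\ell_{e_{j_\pm}}(\pm K)\le\ell_{e_{j_\pm}}(\pm\infty)+\gamma$.

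For each $\kappa\in[-K,K]$ there are $j$ and $a\in R_j$ with
\begin{equation}\label{eq:anchor}
e_j(y)+\kappa(y-a)\le d_j(a)-2\gamma\qquad\text{for all }y\in R_j .
\end{equation}
For $|\kappa|<K$, take a $j$ that attains the maximum at $\kappa$ and a maximizer $a$ of $d_j(y)+\kappa y$. For $\kappa=K$, take $j=j_+$ and $a=\max R_j$, so that the left side is at most $\ell_{e_j}(K)\le e_j(a)+\gamma\le d_j(a)-2\gamma$. For $\kappa=-K$, take $j=j_-$ and $a=\min R_j$ in the same way. Setting $y=a$ in \eqref{eq:anchor} shows that $d_j(a)\ge2\gamma$.

Next the curve is constructed. Fix $0<\varepsilon<\min\{\gamma^2/(2W^2),\,K\gamma/W\}$, and define $H$ parametrically for $|\kappa|\le K$ by
\[
z(\kappa)=\frac1\varepsilon\int_0^\kappa \exp\frac{K^2-t^2}{2\varepsilon}\,dt,\qquad
H(z(\kappa))=\exp\frac{K^2-\kappa^2}{2\varepsilon}.
\]
Let $B=z(K)$, so that $B\ge K/\varepsilon>W/\gamma$. On $[-B,B]$ one has $H\ge1$, $H'=-\kappa$ and $H''=-\varepsilon/H$. For $|z|>B$ set $H(z)=1-K(|z|-B)$. Then $H$ is even, concave and continuously differentiable on $\mathbb R$. Wherever $H>0$, except at $\pm B$, it satisfies $|H''|\le\varepsilon/H$. Define $A>B$ by $H(A)=\gamma/(2C)$.

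Given $z\in[-A,A]$, let $\kappa=-H'(z)$, take $j$ and $a$ as above, and put
\[
I_z=\{H(z)/s:\ d_j(a)-\gamma\le s\le d_j(a)-\gamma/2\}.
\]
Here $\gamma\le s\le C$. Hence $I_z\subseteq[\gamma/(2C^2),\,H(0)/\gamma]$, and its length is at least $\gamma^2/(4C^3)$. Each $k=H(z)/s\in I_z$ satisfies
\[
k\,d_j(a)\ge k(s+\gamma/2)\ge\Big(1+\frac{\gamma}{2C}\Big)H(z).
\]
All the claims involving $\eta$ therefore hold for a small $\eta$ that does not depend on $z$.

Now fix $k\in I_z$ and $y\in R_j$, and put $x=z+k(y-a)$, so that $|x-z|\le kW$. Let $h(u)=H(z)-\kappa(u-z)$ be the tangent to $H$ at $z$. Multiplying \eqref{eq:anchor} by $k$ and using $d_j(a)\le s+\gamma$ gives
\begin{equation}\label{eq:tangent}
k\,e_j(y)\le h(x)-k\gamma .
\end{equation}
In particular $h(x)\ge k\gamma$. Also $h(z)=ks\ge k\gamma$, so $h\ge k\gamma$ on the segment from $z$ to $x$.

Suppose that $h-H$ reaches $k\gamma/2$ on this segment, and let $u$ be the point nearest to $z$ where it does. Between $z$ and $u$ one has $H\ge k\gamma/2$, and hence $|H''|\le2\varepsilon/(k\gamma)$. Integrating twice,
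\[
h(u)-H(u)\le\frac12\cdot\frac{2\varepsilon}{k\gamma}\,(kW)^2<\frac{k\gamma}{2},
\]
a contradiction. So $H(x)>h(x)-k\gamma/2$, and \eqref{eq:tangent} yields
\begin{equation}\label{eq:under}
H(x)\ge k\,e_j(y)+k\gamma/2 .
\end{equation}

It remains to check that $|x|\le A$. If $|z|\le B$, then $k\ge1/C$, so \eqref{eq:under} gives $H(x)\ge\gamma/(2C)$, which means $|x|\le A$. If $z>B$, then $\kappa=K$, $a=\max R_j$ and $k\le1/\gamma$. Therefore $A\ge z\ge x\ge B-W/\gamma>0$. The case $z<-B$ is symmetric.
\end{proof}

\end{document}
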